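# Single-Copy Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel algorithms keep an auxiliary vector beside their upper- and lower-level variables, usually a second copy of the lower-level model. We determine what this vector is worth. First, convergence does not need it: federated averaging, with stepsizes that periodically change sign, finds an $\epsilon$-stationary point of a nonconvex–strongly-convex bilevel problem. With exact gradients it takes $O(\epsilon^{-5})$ steps, and we prove that no choice of stepsizes is faster, even one made with full knowledge of the problem. Since one auxiliary vector gives $\widetilde O(\epsilon^{-2})$, that vector is worth a factor of about $\epsilon^{-3}$. Second, almost all of this factor can be recovered with a constant number of bits per parameter. In total dimension $d$, we obtain a threshold at $d(\log_2(1/\epsilon)\pm O(1))$ bits, the space taken by the two variables themselves. Above it, $\widetilde O(\epsilon^{-2-s})$ rounds suffice for any fixed $s>0$. Below it, every algorithm needs exponentially many rounds.

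## 1 Introduction

In federated bilevel optimization (FBO), $n$ clients jointly solve

$$\min_{x\in\mathbb R^p}\Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}G(x,y),\tag{1}$$

where $F=\frac1n\sum_if_i$ and $G=\frac1n\sum_ig_i$. The clients are often small devices, so memory matters. For this reason, Yang et al. (2025) proposed MemFBO, which uses gradients only. With $P$ clients per round, it reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$ in $O(\epsilon^{-7}/P)$ rounds.

MemFBO still stores the lower-level model twice. To our knowledge, every method with a dimension-free rate for (1) keeps some auxiliary vector: a second model, the solution of a linear system, or a gradient accumulator. Ordinary federated averaging keeps none. This paper asks whether bilevel learning is possible in the memory that $(x,y)$ already occupies, and at what price. Our contributions are as follows.

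- We give FlipFBO, which is federated averaging on $(x,y)$ with a periodic, signed stepsize schedule. It has no auxiliary vector, and for $P\le\epsilon^{-2}$ it matches the partial-participation rate of MemFBO.

- We prove that the complexity of such *stepsize-only* methods with exact gradients is $\Theta(\epsilon^{-5})$. The lower bound allows stepsizes of any sign and size, chosen with full knowledge of the problem. It even allows the lower-level iterates to be arbitrary.

- We give DigitFBO, whose auxiliary state has $O(1)$ bits per parameter, however small $\epsilon$ is. Its exponent in $\epsilon$ is arbitrarily close to the optimal one. We prove that its total memory is optimal among all algorithms making subexponentially many queries, up to an additive $O(1)$ bits per parameter.

| Method | State besides $(x,y)$ | Exact gradients | Noisy gradients |
|---|---|---|---|
| MemFBO | second model | $O(\epsilon^{-3})$ | $O(\epsilon^{-7}/P)$ |
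| Chen, Ma, and Zhang (2025) | second model | $\widetilde O(\epsilon^{-2})$ | $\widetilde O(\epsilon^{-6})$, one client |
| FlipFBO | a few scalars | $O(\epsilon^{-5})$ | $O(\epsilon^{-5}+\epsilon^{-7}/P)$ |
| Any stepsize-only method | any scalars | $\Omega(\epsilon^{-5})$ | |
| DigitFBO | $O(1)$ bits per parameter | $\widetilde O(\epsilon^{-2-s})$ | $\widetilde O(\epsilon^{-4}+\epsilon^{-6}/P)$ |

Table 1: Rounds needed to reach $\|\nabla\Phi\|\le\epsilon$, for any fixed $s>0$. Stepsize-only methods take one step per round. The accuracy parameter of Yang et al. (2025) is our $\epsilon^2$.

## 2 Related Work

**Bilevel optimization.** Implicit-differentiation methods maintain a vector for a linear system (Ghadimi and Wang 2018; Dagréou et al. 2022). Penalty methods maintain two lower-level models (Kwon et al. 2023; Chen, Ma, and Zhang 2025). The exponents 2 and 6 in Table 1 are optimal for the standard smooth classes (Carmon et al. 2020; Gu, Wu, and Yang 2026). First-order DARTS (Liu, Simonyan, and Yang 2019) has no auxiliary vector, but it does not solve (1) in general. Jiang et al. (2025) drop the second model under an added flatness condition. BROS (H. Zhang et al. 2026) saves working memory through random subspaces and keeps its auxiliary state.

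**Federated bilevel optimization.** FedNest (Tarzanagh et al. 2022) and SimFBO (Yang, Xiao, and Ji 2023) use implicit differentiation. MemFBO and the variance-reduced method of Y. Zhang et al. (2026) use the penalty approach. All of them keep auxiliary vectors.

**Oscillating updates.** Alternating two phases with opposite learning signs is an old idea in contrastive learning (Baldi and Pineda 1991). Related two-phase rules appear in equilibrium propagation (Scellier and Bengio 2017; Scellier et al. 2022). FlipFBO uses this idea; our contribution is its finite-time rate and the proof that this rate is optimal. Shugart and Altschuler (2025) showed that negative stepsizes make gradient descent–ascent converge on convex–concave problems. Our lower bound uses the classical invariant of elliptic billiards (Tabachnikov 2005).

**Memory and precision.** We count bits as in Woodworth and Srebro (2019) and Marsden et al. (2022). That literature mostly studies polynomial gaps between linear and quadratic memory (Blanchard 2024; Menart, Nikolov, and Shamir 2026). DigitFBO draws on the splitting of numbers into low-precision slices (Ozaki et al. 2012), on precision amplification by recomputation (Ahmadinejad et al. 2020), and on unbiased quantization (Alistarh et al. 2017).

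## 3 Existing Methods and Challenges

### 3.1 Why an Auxiliary Vector Appears

The hypergradient is $\nabla\Phi(x)=\bar\nabla(x,y^*(x))$, where

$$\bar\nabla(x,y)=\nabla_xF-\nabla^2_{xy}G\,[\nabla^2_{yy}G]^{-1}\nabla_yF.\tag{2}$$

Let $y_\nu$ minimize $G+\nu F$ in $y$. Penalty methods use the approximation

$$\nabla\Phi(x)=\nabla_xF(x,y_\nu)+\nu^{-1}\big[\nabla_xG(x,y_\nu)-\nabla_xG(x,y^*(x))\big]+O(\nu)$$

with $\nu\approx\epsilon$. MemFBO tracks $y_\nu$ and $y^*$ with two separate models.

Removing one of them raises two difficulties. The first is *cancellation*. The two gradients in the bracket have norm of order one, and their difference is needed to accuracy $\epsilon^2$. Without a buffer, $x$ must absorb one gradient before the other is evaluated. The second is *precision*. The vector $[\nabla^2_{yy}G]^{-1}\nabla_yF$ is needed to accuracy $\epsilon$, so storing it takes as many bits as storing $y$.

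### 3.2 Our Solutions: Time Sharing and Digit Expansion

For cancellation, we let a single model play the two roles in turn. The variable $x$ travels a distance of order $\epsilon$ and then travels back. The path fails to close, and the gap is a hypergradient step.

For precision, we use the fact that (2) is linear in $[\nabla^2_{yy}G]^{-1}\nabla_yF$. We expand this vector into a sum of about $\epsilon^{-s}$ low-precision vectors. Each term can be recomputed from scratch, so the sum is never stored.

## 4 The FlipFBO and DigitFBO Algorithms

In each round, the server samples $P$ clients uniformly without replacement. They evaluate stochastic gradients at one common point, and we denote the averages by $\hat\nabla F$ and $\hat\nabla G$. In the *exact setting*, $P=n$ and the gradients have no noise. We put $\upsilon=0$ in that setting and $\upsilon=1/P$ otherwise.

**Stepsize-only updates.** We call a method *stepsize-only* if it returns an iterate of

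$$x_{t+1}=x_t-a_t\hat\nabla_xF-b_t\hat\nabla_xG,\qquad y_{t+1}=y_t-a'_t\hat\nabla_yF-b'_t\hat\nabla_yG,\tag{3}$$

where all gradients are taken at $(x_t,y_t)$ and the stepsizes are real numbers. Algorithm 1 has this form.

> **Algorithm 1: FlipFBO**
>
> **Input:** $x_0,y_0$, weight $\nu$, half-period $K$, stepsizes $\gamma_x,\gamma_y$.
>
> For $t=0,1,2,\dots$:
> 1. Set $\omega_t=(-1)^{\lfloor t/K\rfloor}$.
> 2. Each sampled client evaluates a stochastic gradient $(h_{x,i},h_{y,i})$ of $g_i+\omega_t\nu f_i$. It overwrites its copy of $(x_t,y_t)$ with $(x_t-\omega_t\gamma_xh_{x,i},\;y_t-\gamma_yh_{y,i})$.
> 3. The server averages these copies to obtain $(x_{t+1},y_{t+1})$.

**Short vectors.** For the second algorithm, let $d=p+q$, $\delta=c\epsilon$, $\Lambda=\lceil\log_2(d/\delta)\rceil$ and $\nu=\delta/\Lambda$, where $c$ is a small constant. Split each of $x$ and $y$ into at most $\Lambda$ blocks of at most $\lceil d/\Lambda\rceil$ coordinates.

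Given $\beta\in(0,1/2]$, the quantizer $\mathcal Q$ acts on each block separately. If a block has length $k$ and norm in $[2^e,2^{e+1})$, its entries are rounded to multiples of $\beta2^e/\sqrt k$. Rounding is toward zero in the exact setting, and random and unbiased otherwise. In both cases $\|\mathcal Qv-v\|\le\beta\|v\|$. We call the outputs of $\mathcal Q$ *short vectors*.

The *digits* of $v$ are the short vectors $D_j(v)=\mathcal Q\big(v-\sum_{i<j}D_i(v)\big)$, $j\ge0$. In the exact setting,

$$\|D_j(v)\|\le\Big\|v-\sum_{i<j}D_i(v)\Big\|\le\beta^j\|v\|.\tag{4}$$

**Hypergradient estimation.** Let $L$ and $\mu$ be as in Assumption 5.3 below. Define the finite difference

$$(\mathcal H_x(r),\mathcal H_y(r))=\nu^{-1}\big[\hat\nabla G(x,y+\nu r)-\hat\nabla G(x,y)\big].$$

In the exact setting, we attach a short vector to each nonempty word $\alpha=(j_0,\dots,j_k)$ of nonnegative integers:

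$$r_{(j)}=D_j(\nabla_yF),\qquad r_{\alpha j}=D_j\big(r_\alpha-\mathcal H_y(r_\alpha)/L\big).$$

Give $\alpha$ the weight $w(\alpha)=\varrho^k\beta^{j_0+\dots+j_k}$, where $\varrho=1-\mu/(2L)$. With $\mathcal T=\{\alpha:w(\alpha)\ge\nu^2\}$, the estimate is

$$\hat h=\nabla_xF-\frac1L\sum_{\alpha\in\mathcal T}\mathcal H_x(r_\alpha).\tag{5}$$

In the noisy setting, every gradient is averaged over $\lceil\upsilon\nu^{-2}\rceil$ rounds. We use a single chain, $r_0=\mathcal Q\hat\nabla_yF$ and $r_{k+1}=\mathcal Q(r_k-\mathcal H_y(r_k)/L)$. Then $\hat h$ is the mean of $\lceil\nu^{-2}\rceil$ independent copies of

$$\hat\nabla_xF-\frac1L\sum_{k<m}\mathcal H_x(r_k),\qquad m=\lceil L\Lambda/\mu\rceil.\tag{6}$$

**Global updates.** The variables lie on the grids $x_0+(\delta/\sqrt p)\mathbb Z^p$ and $y_0+(\delta/\sqrt q)\mathbb Z^q$. Let $Y$ be the ball of radius $(1+L/\mu)R$ about $y_0$. The constants $R$ and $L_\Phi$ are defined in Section 5.1.

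> **Algorithm 2: DigitFBO**
>
> **Input:** $x_0,y_0$, quantizer accuracy $\beta$, horizon $T$.
>
> Repeat a uniformly random number of times in $\{0,\dots,T-1\}$, then return $x$:
> 1. Repeat $\lceil 2L\Lambda/\mu\rceil$ times: project $y-\mathcal Q(\hat\nabla_yG)/L$ onto $Y$ and round to the grid.
> 2. Compute $\mathcal Q\hat h$ by (5) or (6).
> 3. Round $x-\mathcal Q(\hat h)/L_\Phi$ to the grid. Halt if $\|x-x_0\|>R$.
>
> Every argument of $\mathcal Q$ or $D_j$ is computed one block at a time, with new queries for each block. Each $r_\alpha$ is recomputed from the first letter of $\alpha$ whenever it is needed.

## 5 Convergence Analysis

### 5.1 Assumptions and Definitions

**Definition 5.1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

**Definition 5.2.** An *$S$-bit algorithm* carries a state of $S$ bits from one round to the next. Its query point and its output are functions of the state, the round number and its random bits. Its next state may also depend on the reply.

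Thus the temporary workspace of a single round is not counted, for any method. We need both this model and (3), since counting real vectors is meaningful only if the operations on them are restricted.

**Assumption 5.3.** Each $g_i(x,\cdot)$ is $\mu$-strongly convex. We have $\|\nabla f_i\|\le L$ and $\|\nabla_xg_i\|\le L$, and $\nabla f_i,\nabla g_i,\nabla^2g_i$ are $L$-Lipschitz. Moreover, $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0)\|\le R$.

**Assumption 5.4.** The stochastic gradients are unbiased, use independent samples and have variance at most $\sigma^2$. Also, $\frac1n\sum_i\|\nabla_yg_i\|^2\le\beta_{gh}^2\|\nabla_yG\|^2+\sigma_{gh}^2$.

These are the conditions of Yang et al. (2025), without their Lipschitz condition on $\nabla^2f_i$. Our hard instances satisfy that condition too. When counting bits, we also need the variables to have a finite range.

**Assumption 5.5.** If $\Phi(x)\le\Phi(x_0)+1$, then $\|x-x_0\|\le R$.

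Throughout, $\epsilon$ is sufficiently small. The constants $c,C$ and those in $O(\cdot)$ depend only on the constants in the assumptions, and $\widetilde O$ hides powers of $\log(d/\epsilon)$.

We use three standard consequences of Assumption 5.3 (Ghadimi and Wang 2018). The map $y^*$ is $L/\mu$-Lipschitz, the map $\bar\nabla$ is bounded by $C$ and $C$-Lipschitz, and $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi\le C$.

By Assumptions 5.3 and 5.4, the averaged gradients are unbiased. The variances of $\hat\nabla F$ and $\hat\nabla_xG$ are at most $C\upsilon$, and that of $\hat\nabla_yG$ is at most $C\upsilon(1+\|y-y^*(x)\|^2)$.

### 5.2 Complexity without an Auxiliary Vector

For FlipFBO, choose small constants $c_1$ and then $c$, and set

$$\nu=c\epsilon,\qquad K=\big\lceil c_1^{-1}(\nu^{-1}+\upsilon\nu^{-3})\big\rceil,\qquad\gamma_x=\frac\nu K,\qquad\gamma_y=\frac1{K\nu}.\tag{7}$$

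We first bound the tracking error $e_t=y_t-y^*(x_t)$.

**Proposition 5.6.** *Under Assumptions 5.3 and 5.4,*

$$\mathbb E\big[\|e_{t+1}\|^2\mid x_t,y_t\big]\le(1-\mu\gamma_y)\|e_t\|^2+C\gamma_y\nu^2.$$

Next we show that a full period acts as a hypergradient step.

**Proposition 5.7.** *Under the same assumptions, let $t$ be a multiple of $2K$ and put $D^2=\nu^2+\|e_t\|^2$. Conditionally on $(x_t,y_t)$,*

$$\big\|\mathbb E[x_{t+2K}-x_t]+2\nu^2\nabla\Phi(x_t)\big\|\le C\nu^2(D+D^2),\qquad\mathbb E\|x_{t+2K}-x_t\|^2\le C\nu^2D^2.$$

Together these give the convergence rate.

**Theorem 5.8.** *Suppose Assumptions 5.3 and 5.4 hold. Run Algorithm 1 with (7), and stop at the start of a period drawn uniformly from the first $\lceil\nu^{-4}\rceil$. The output satisfies $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$. The number of rounds is $O(\epsilon^{-5})$ in the exact setting and $O(\epsilon^{-5}+\epsilon^{-7}/P)$ otherwise.*

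The proofs are in Appendix A. The matching lower bound rests on a fact from plane geometry. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$, and define

$$\rho(u)=\tfrac12\big(\|u+\mathbf e_2\|+\|u-\mathbf e_2\|\big),\qquad\theta(u)=\tfrac12\big(\|u+\mathbf e_2\|-\|u-\mathbf e_2\|\big).$$

The level sets of $\theta$ are confocal hyperbolas.

**Proposition 5.9.** *Let $|\theta(u)|<1$, $\mathbf n=\nabla\theta(u)/\|\nabla\theta(u)\|$ and $\mathbf d\ne0$. Every point $u^+$ on the line $u+\mathbb R\mathbf d$ satisfies*

$$\theta(u^+)^2\le\theta(u)^2+\rho(u)^2\langle\mathbf n,\mathbf d\rangle^2/\|\mathbf d\|^2.$$

So a step at angle $\epsilon^2$ to a hyperbola advances by $O(\epsilon^4)$ across the family, whatever its length. We construct a problem in which $\Omega(1/\epsilon)$ such families must be crossed in turn.

**Theorem 5.10.** *There are absolute constants $L,c>0$ with the following property. For every small $\epsilon$, there is a problem with identical clients, $p=O(1/\epsilon)$ and $q=1$, satisfying Assumption 5.3 with $\mu=1/2$ and $\Delta=R=1$. For all real sequences $(a_t),(b_t),(y_t)$, the iterates*

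$$x_{t+1}=x_t-a_t\nabla_xF(x_t,y_t)-b_t\nabla_xG(x_t,y_t),\qquad x_0=0,$$

*satisfy $\|\nabla\Phi(x_t)\|>\epsilon$ for every $t\le c\epsilon^{-5}$.*

The proof is in Appendix B, and we make three remarks. First, Theorems 5.8 and 5.10 show that the exact-gradient complexity of (3) is $\Theta(\epsilon^{-5})$, with no logarithmic gap. Second, one instance defeats all sequences at once, so adaptive or random stepsizes do not help. Third, identical clients that take several local steps with common stepsizes generate such a sequence. The bound then applies to the total number of local steps per client.

### 5.3 Complexity with a Few Extra Bits

For DigitFBO, fix $s\in(0,1]$. Take $\beta=(s\mu/(8L))^{2/s}$ in the exact setting and $\beta=\mu/(2L)$ otherwise.

**Proposition 5.11.** *Suppose Assumptions 5.3 and 5.4 hold, $\|x-x_0\|\le R$ and $\operatorname{dist}(y,Y)\le\delta$. Then $\mathbb E\|\hat h-\bar\nabla(x,y)\|^2\le C\delta^2$. In the exact setting, $|\mathcal T|\le Cs^{-1}\nu^{-s}$.*

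**Theorem 5.12.** *Suppose Assumptions 5.3–5.5 hold. Algorithm 2, with a suitable $T=O(\epsilon^{-2})$, returns an $\epsilon$-stationary point with probability at least $3/4$.*

- *In the exact setting, it uses $O(s^{-1}\Lambda^4\epsilon^{-2-s})$ rounds and $d\log_2(1/\epsilon)+O\big(ds^{-1}\log(2/s)+\Lambda^2\big)$ bits.*
- *In the noisy setting, it uses $\widetilde O(\epsilon^{-4}+\epsilon^{-6}/P)$ rounds and $d\log_2(1/\epsilon)+O(d+\Lambda^2)$ bits.*

The leading term of the memory cannot be reduced, although the output has only $p$ coordinates.

**Theorem 5.13.** *There are absolute values of the constants in Assumptions 5.3 and 5.5 for which the following holds for all $p,q\ge1$. Suppose an $S$-bit algorithm finds an $\epsilon$-stationary point of every such problem within $T$ rounds, with probability at least $3/4$. Then*

$$S+\log_2T\ge d\log_2(1/\epsilon)-Cd.$$

*This holds even for identical clients whose replies contain exact derivatives of all orders.*

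The proofs are in Appendices C and D. They combine into a sharp threshold.

**Corollary 5.14.** *Consider the exact setting with $d\ge\Lambda^2$. For each $s\in(0,1]$ there is a constant $C_s$ such that:*

- *with $d(\log_2(1/\epsilon)+C_s)$ bits, $\widetilde O(\epsilon^{-2-s})$ rounds suffice;*
- *with $d(\log_2(1/\epsilon)-C_s)$ bits, $2^d$ rounds are necessary in the worst case.*

The factor $\epsilon^{-s}$ can also be traded for logarithms. Take $s$ to be a large multiple of $\log\log(1/\epsilon)/\log(1/\epsilon)$ in Theorem 5.12. Then any fixed positive fraction of one extra copy of $(x,y)$ gives $\widetilde O(\epsilon^{-2})$ rounds.

## 6 Conclusion

Signed stepsizes alone solve federated bilevel problems, and their exact-gradient complexity is $\Theta(\epsilon^{-5})$. A constant number of extra bits per parameter restores nearly optimal rates, at essentially the least possible memory.

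Some questions remain open. We have not shown that $\epsilon^{-7}$ is optimal for noisy stepsize-only methods. Theorem 5.10 does not cover updates that rescale $x$, precondition its coordinates or add random directions. We have also not optimized the dependence on $L/\mu$.

## A Analysis of FlipFBO

The choice (7) gives $\gamma_y\le c_1$, $\upsilon\gamma_y\le c_1\nu^2$, $\gamma_x=\nu^2\gamma_y$, $K\ge1/\nu$ and $\upsilon/K\le\nu^3$. Write $h_t=\hat\nabla G+\omega_t\nu\hat\nabla F$ for the averaged gradient in round $t$.

### A.1 Proof of Proposition 5.6

We have $e_{t+1}=(e_t-\gamma_y\hat\nabla_yG)+\Xi_t$, where

$$\Xi_t=-\gamma_y\omega_t\nu\hat\nabla_yF+y^*(x_t)-y^*(x_{t+1}),\qquad\mathbb E\|\Xi_t\|^2\le C\gamma_y^2\nu^2.$$

Strong convexity gives $\|e_t-\gamma_y\nabla_yG\|\le(1-\mu\gamma_y)\|e_t\|$. By Young's inequality and the variance bound,

$$\mathbb E\|e_{t+1}\|^2\le\big(1+\tfrac{\mu\gamma_y}2\big)\Big[(1-\mu\gamma_y)^2\|e_t\|^2+C\gamma_y^2\upsilon(1+\|e_t\|^2)\Big]+C\gamma_y\nu^2.$$

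The claim follows when $c_1$ is small. ∎

### A.2 Proof of Proposition 5.7

Shift time so that $t=0$. Let $w^*=(x_0,y^*(x_0))$, $\delta_k=(x_k,y_k)-w^*$ and $a=\nabla_xG(w^*)$.

Since $\mathbb E\|h_{x,k}\|^2\le C$ and $K\gamma_x=\nu$, we have $\mathbb E\|x_k-x_0\|^2\le C\nu^2$ for $k\le2K$. Proposition 5.6 then gives $\mathbb E\|\delta_k\|^2\le C\nu^2+C(1-\mu\gamma_y)^k\|e_0\|^2$. Hence

$$\mathbb E\|\delta_k\|^2\le CD^2,\qquad\gamma_x\sum_{k<2K}\mathbb E\|\delta_k\|^2\le C(\nu^3+\nu^2\|e_0\|^2).\tag{8}$$

**Second moment.** Put $\Omega_k=\sum_{j<k}\omega_j$. Then

$$x_k-x_0+\gamma_x\Omega_ka=-\gamma_x\sum_{j<k}\omega_j(h_{x,j}-a).$$

The conditional mean of $h_{x,j}-a$ has norm at most $L\|\delta_j\|+L\nu$. The martingale part of the right side has second moment at most $C\upsilon\gamma_x^2K\le C\nu^5$. Therefore

$$\mathbb E\|x_k-x_0+\gamma_x\Omega_ka\|^2\le C\nu^2D^2.\tag{9}$$

Since $\Omega_{2K}=0$, this proves the second claim.

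**Mean.** Let $B=\nabla^2_{xy}G\,[\nabla^2_{yy}G]^{-1}$, evaluated at $w^*$, and let $\Pi=[I,\,-B]$. Then $\Pi\nabla^2G(w^*)=[A,\,0]$ for a matrix $A$ with $\|A\|\le C$. Since $\nabla_yG(w^*)=0$, Taylor's theorem gives

$$\Pi\nabla G(x_k,y_k)=a+A(x_k-x_0)+O(\|\delta_k\|^2),\qquad\Pi\nabla F(x_k,y_k)=\nabla\Phi(x_0)+O(\|\delta_k\|).$$

The updates satisfy the identity

$$x_{k+1}-x_k-\omega_k\nu^2B(y_{k+1}-y_k)=-\omega_k\gamma_x\Pi h_k.$$

Sum over $k<2K$ and take expectations. Using $\sum_k\omega_k=0$, (8) and $\nu\le D$, we obtain

$$\begin{aligned}\mathbb E[x_{2K}-x_0]+2\nu^2\nabla\Phi(x_0)={}&\nu^2B\,\mathbb E[2y_K-y_0-y_{2K}]\\&-\gamma_xA\sum_k\omega_k\mathbb E[x_k-x_0]+O\big(\nu^2(D+D^2)\big).\end{aligned}$$

The first term on the right is $O(\nu^2D)$ by (8). For the second, note that $\sum_k\omega_k\Omega_k=\frac12(\Omega_{2K}^2-2K)=-K$. By (9), that term is $O(\gamma_x^2K+\nu^2D)=O(\nu^2D)$. ∎

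### A.3 Proof of Theorem 5.8

Combine Proposition 5.7 with the smoothness of $\Phi$, the bound $\|\nabla\Phi\|\le C$ and Young's inequality. This gives

$$\mathbb E[\Phi(x_{t+2K})\mid x_t,y_t]\le\Phi(x_t)-\nu^2\|\nabla\Phi(x_t)\|^2+C\nu^2D^2.$$

In the first period, $D\le C$. In every later period, Proposition 5.6 gives $\mathbb ED^2\le C\nu^2+e^{-2\mu/\nu}R^2\le C\nu^2$.

Summing over $M=\lceil\nu^{-4}\rceil$ periods, we find that the output satisfies

$$\mathbb E\|\nabla\Phi\|^2\le\frac{\Delta}{M\nu^2}+\frac CM+C\nu^2\le\epsilon^2$$

when $c$ is small. The number of rounds is at most $2KM=O(\epsilon^{-5}+\upsilon\epsilon^{-7})$. ∎

## B Lower Bound for Stepsize-Only Methods

All constants in this appendix are absolute. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

### B.1 Proof of Proposition 5.9

The definitions give $|\theta|\le1\le\rho$, $\rho\theta=u_2$ and $\rho^2+\theta^2=1+\|u\|^2$. Comparing trace and determinant shows that $\rho^2$ and $\theta^2$ are the eigenvalues of

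$$M(u)=uu^\top+\mathbf e_1\mathbf e_1^\top.$$

Away from the foci $\pm\mathbf e_2$, the gradients $\nabla\rho$ and $\nabla\theta$ are the half-sum and half-difference of two unit vectors, so they are orthogonal. Differentiating the two identities gives $\mathbf e_2=\theta\nabla\rho+\rho\nabla\theta$ and $u=\rho\nabla\rho+\theta\nabla\theta$. Hence

$$M(u)=I+(\rho^2-\theta^2)\big(\nabla\rho\nabla\rho^\top-\nabla\theta\nabla\theta^\top\big).$$

It follows that

$$\|\nabla\rho\|^2=\frac{\rho^2-1}{\rho^2-\theta^2},\qquad\|\nabla\theta\|^2=\frac{1-\theta^2}{\rho^2-\theta^2},\tag{10}$$

and that $\mathbf n$ is an eigenvector for $\theta^2$.

Let $\mathbf m$ be a unit vector orthogonal to $\mathbf d$. Then $\langle\mathbf m,u^+\rangle=\langle\mathbf m,u\rangle$, so

$$\theta(u^+)^2\le\mathbf m^\top M(u^+)\mathbf m=\mathbf m^\top M(u)\mathbf m\le\theta^2+\rho^2\big(1-\langle\mathbf m,\mathbf n\rangle^2\big).$$

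Finally, $1-\langle\mathbf m,\mathbf n\rangle^2=\langle\mathbf n,\mathbf d\rangle^2/\|\mathbf d\|^2$. ∎

### B.2 One Planar Block

Choose a smooth function $k$ on $[1,\infty)$ with $k=0$ on $[1,2]$ and $k(\rho)=\rho$ on $[3,\infty)$. On $(2,3)$, let $k'$ first increase from $0$ to $1$ and then stay above $1$. Thus $0\le k(\rho)<\rho$ for $\rho<3$. Define the smooth function

$$h(u)=-u_2+k(\rho)(2+\theta)=2k(\rho)-(\rho-k(\rho))\theta.$$

**Lemma B.1.** *If $\theta\le1/2$, then $h\ge-3/2$. There is $c_0>0$ such that $\|\nabla h\|\ge c_0$ wherever $h\ge-1.9$.*

*Proof.* The first claim follows from $0\le\rho-k\le3$.

For $\rho\le2$ we have $\nabla h=-\mathbf e_2$. For $\rho\ge3$ we have $h=2\rho$, so $\|\nabla h\|\ge1$ by (10). For $2<\rho<3$,

$$\nabla h=\big((2+\theta)k'-\theta\big)\nabla\rho-(\rho-k)\nabla\theta.$$

By (10), this vanishes only if $\theta=1$ and $k'(\rho)=1/3$. At such a point $k\le(\rho-2)/3$, so $h=3k-\rho\le-2$. Compactness of $\{\rho\le3,\ h\ge-1.9\}$ finishes the proof. ∎

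We need five more functions. With $\psi=\chi(10|\theta|-4)$, put

$$\begin{gathered}h_f=2\rho\,\big(1-\chi(\rho-3)\big),\qquad h_g=h-h_f-\max(h-h_f),\qquad\pi=1-\chi\big(10(h+1.9)\big),\\ m=\psi\cdot(\rho-k(\rho)),\qquad v=\psi\,\chi(\rho-3)\,\frac{u_1}{\sqrt{1-\theta^2}}.\end{gathered}$$

All five are smooth, and their derivatives of orders one to three are bounded. We have $h_f\ge0$, with $h_f=0$ for $\rho\le3$. The function $h_g$ is bounded and nonpositive. The function $\pi$ equals $0$ where $h\le-1.9$ and $1$ where $h\ge-1.8$. Both $m$ and $v$ have compact support in $\{|\theta|\le1/2\}$.

The function $\zeta=u_1/\sqrt{1-\theta^2}$ satisfies $\zeta^2=\rho^2-1$. Where $\zeta\ne0$, its gradient is therefore a nonzero multiple of $\nabla\rho$. Where $\zeta=0$, we have $\partial_1\zeta>0$, and $\nabla\zeta\perp\nabla\theta$ by continuity. Thus, on the strip $|\theta|<0.4$,

$$\nabla v\perp\nabla\theta,\qquad\text{and}\qquad\|\nabla v\|\ge c\ \text{ if }\rho\le3.\tag{11}$$

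### B.3 A Multiscale Staircase

Set $\nu=2\epsilon/c_0$. A *cell* is an interval $[j\nu,(j+1)\nu]$ with $j\in\mathbb Z$. The next lemma will prevent a method from gaining speed by moving $y$ far from $y^*(x)$.

**Lemma B.2.** *There are a smooth function $E(\theta,\xi)$ on $\mathbb R\times[-3,3]$ and at least $c/\nu$ cells in $[0.2,0.3]$, called good, such that:*

1. *$E=0$ for $|\xi|\le\nu$, and $|E|,|E_\xi|,|E_{\xi\xi}|\le C$;*
2. *all partial derivatives of $\nu E$ of order at most three are bounded by $C$;*
3. *$|\xi-E_\theta|\le C\nu^{-1/3}$ everywhere, and $|\xi-E_\theta|\le C\nu$ if $|\theta|$ lies in a good cell.*

*Proof.* For $i\ge5$, put $\ell_i=8^i\nu$ and $w_i=4^i\nu$. Fix a smooth even probability density $\varphi$ supported on $[-1,1]$.

Let $S_i$ be the odd function whose derivative is $\ell_i$-periodic and equals $2^i\varphi(\theta/w_i)$ for $|\theta|\le\ell_i/2$. It is a staircase that rises only within distance $w_i$ of $\ell_i\mathbb Z$. The function $Z_i=\theta-S_i$ is periodic, and $|Z_i^{(a)}|\le C\ell_iw_i^{-a}$ for $0\le a\le3$. Define

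$$\eta_i(\xi)=\chi\big(|\xi|/\ell_{i+1}-1\big)-\chi\big(|\xi|/\ell_i-1\big),\qquad E(\theta,\xi)=\sum_{i\ge5}\xi\,\eta_i(\xi)Z_i(\theta).$$

The function $\eta_i$ is nonnegative and supported on $\ell_i\le|\xi|\le16\ell_i$. So at most two terms are active at any point, and only indices with $\ell_i\le3$ matter. Moreover, $\sum_i\eta_i\le1$, with equality for $|\xi|\ge2\ell_5$.

The derivative $\partial_\theta^a\partial_\xi^b$ of the $i$th term is at most $C\ell_i^{2-b}w_i^{-a}$ in absolute value. This gives claim 1. For $a+b\le3$, the bound is at most $C\ell_i^2w_i^{-3}=C/\nu$, which gives claim 2.

For claim 3, write

$$\xi-E_\theta=\xi\Big(1-\sum_i\eta_i\Big)+\xi\sum_i\eta_iS_i'.$$

The first term is at most $2\ell_5=O(\nu)$ in absolute value. The second is $O(\nu^{-1/3})$, because $8^i\le3/\nu$.

Call a cell in $[0.2,0.3]$ good if every $S_i'$ with $\ell_i\le3$ vanishes on it. Since $S_i'$ is even, the second term is zero when $|\theta|$ lies in a good cell.

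It remains to count good cells. The rising intervals are unions of cells, and $w_i=\nu^{1/3}\ell_i^{2/3}<0.1$ for small $\nu$. At level $i$, at most $0.4/\ell_i$ of them meet $[0.2,0.3]$, and their total length is at most $0.8\cdot2^{-i}$. Summing over $i\ge5$ gives at most $0.05$. Hence at least $0.05/\nu-2$ cells are good. ∎

### B.4 Proof of Theorem 5.10

**The instance.** Let $N=\lfloor c_2/\nu\rfloor$ for a small constant $c_2$, and write $x=(x^1,\dots,x^N)$ with $x^j\in\mathbb R^2$. Define

$$\Gamma_j(x)=\chi\Big(\sum_{i<j}\pi(x^i)\Big),\qquad\phi(x)=\nu\sum_j\Gamma_j\,h_g(x^j),$$

$$V(x)=\sum_j\Gamma_j\,v(x^j),\qquad U(x,\xi)=\nu\sum_j\Gamma_j\,m(x^j)\,E(\theta(x^j),\xi).$$

Let $\iota(y)=y\,\chi(|y|-1)$ and $\xi=\iota(y)-\phi(x)$. Every client holds

$$f(x,y)=y+\nu\sum_jh_f(x^j),\qquad g(x,y)=\tfrac12y^2-\iota(y)\phi(x)+\tfrac12\phi(x)^2+V(x)-U(x,\xi).$$

The initial point is the origin.

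**Regularity.** Since $\pi\ge0$ has bounded Hessian, $\|\nabla\pi\|^2\le C\pi$. So the gradient of $\sum_{i<j}\pi(x^i)$ is bounded by $C$ wherever this sum is at most $1$. Its higher derivatives are block diagonal and bounded. Hence the derivatives of $\Gamma_j$ up to order three are bounded in operator norm, uniformly in $N$.

It follows that $\phi$ and its derivatives up to order three are $O(c_2)$. In particular, $|\phi|\le1/2$ and $|\xi|\le3$.

The $j$th terms of $V$ and $U$ are supported in the closed set

$$\{\theta(x^j)\le1/2\}\cap\{h(x^i)\le-1.8\text{ for all }i<j\}.$$

By Lemma B.1, these sets are pairwise disjoint. With Lemma B.2, this shows that $g-\frac12y^2$ has bounded derivatives of orders one to three. The same holds for $f$, since $\nu\sqrt N\le1$.

Next, $g_{yy}=1+O(c_2+\nu)\ge1/2$, and $g_y=0$ at $y=\phi(x)$. Thus $y^*=\phi$, and

$$\Phi(x)=\nu\sum_j\big(h_f(x^j)+\Gamma_j\,h_g(x^j)\big).$$

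Since $h_f\ge0$ and $h_f(0)=0$, we have $\Phi(0)-\inf\Phi\le1$. So Assumption 5.3 holds.

**Stationary points.** Suppose that $h(x^j)>-1.9$ for some $j$, and take the least such $j$. Then $\Gamma_j=1$. Since $\chi'\le0$, $h_g\le0$ and $\pi$ is a nondecreasing function of $h$, we have

$$\nabla_{x^j}\Phi=\nu(1+\lambda)\nabla h(x^j)\qquad\text{for some }\lambda\ge0.$$

Hence $\|\nabla\Phi\|\ge c_0\nu=2\epsilon$. By Lemma B.1, every $\epsilon$-stationary point therefore has $\theta(x^N)>1/2$.

**The blocks move in order.** Let $T_j$ be the first time at which $|\theta(x^j_t)|\ge0.4$, and let $T_0=0$. For $t<T_j$, we have $\pi=1$ near $x_t^j$. So $\Gamma_i$ vanishes near $x_t$ for all $i>j$.

Since also $\nabla h_f(0)=0$, the blocks $i>j$ stay at zero up to time $T_j$. It now suffices to show that $T_j-T_{j-1}\ge c\nu^{-4}$ whenever $T_j$ is finite.

**One step.** Let $t<T_j$ and $u=x^j_t$. For every value of $y_t$, we have $\nabla_uf=\nu\nabla h_f$ and $\nabla_ug=\Gamma_j\mathbf d$, where

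$$\mathbf d=\nabla v-\nu(\xi-U_\xi)\nabla h_g-\nu E\nabla m-\nu mE_\theta\nabla\theta.$$

Suppose first that $\rho(u)\ge3$. Then $m$ and $\nabla m$ vanish, and $\nabla v,\nabla h_g,\nabla h_f$ are all orthogonal to $\nabla\theta$. By Proposition 5.9, the step cannot increase $\theta(u)^2$.

Suppose next that $\rho(u)<3$. Then $\nabla h_f=0$, so the block moves along $\mathbf d$. By (11), the component of $\mathbf d$ orthogonal to $\mathbf n$ has norm at least $c-O(\nu)$. Also, $\nabla m\perp\mathbf n$ and $\langle\mathbf n,\nabla h_g\rangle=-m\|\nabla\theta\|$. Hence

$$\langle\mathbf n,\mathbf d\rangle=\nu m\|\nabla\theta\|\,(\xi-E_\theta-U_\xi),\qquad|U_\xi|\le C\nu.$$

In both cases, Lemma B.2 and Proposition 5.9 give

$$\theta(x^j_{t+1})^2-\theta(x^j_t)^2\le\begin{cases}C\nu^4&\text{if }|\theta(x_t^j)|\text{ lies in a good cell},\\ C\nu^{4/3}&\text{always.}\end{cases}\tag{12}$$

**Counting steps.** Between times $T_{j-1}$ and $T_j$, the quantity $\theta(x_t^j)^2$ goes from $0$ to at least $0.16$. Squaring a good cell gives an interval $[A,B]$ of length at least $0.4\nu$.

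Consider the first time at which $\theta^2\ge B$, and the last earlier time at which $\theta^2\le A$. By (12), the step taken at the latter time ends at or below $A+C\nu^{4/3}\le A+0.2\nu$. Each later step until $B$ is reached starts in $(A,B)$ and gains at most $C\nu^4$. So at least $c\nu^{-3}$ steps start in $(A,B)$.

There are at least $c/\nu$ good cells, and their interiors are disjoint. Therefore $T_j-T_{j-1}\ge c\nu^{-4}$, and $T_N\ge cN\nu^{-4}\ge c\epsilon^{-5}$. ∎

## C Analysis of DigitFBO

Block accumulators use fixed-point numbers with $O(\Lambda)$ bits, and $\mathcal Q$ sets blocks below their resolution to zero. With a large enough constant in $O(\Lambda)$, this perturbs each computed vector by at most $\nu^{10}$. The error terms below absorb these perturbations.

In the noisy setting, all computed quantities have second moments polynomial in $d/\delta$, and there are polynomially many of them. By Markov's inequality, an overflow has probability at most $0.01$. We analyze the run with unlimited range and subtract this probability at the end.

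### C.1 Proof of Proposition 5.11

Let $H=\nabla^2_{yy}G(x,y)$, $J=\nabla^2_{xy}G(x,y)$ and $A=I-H/L$. With exact gradients,

$$\mathcal H_x(r)=Jr+O(\nu\|r\|^2),\quad\mathcal H_y(r)=Hr+O(\nu\|r\|^2),\quad\|r-\mathcal H_y(r)/L\|\le\big(1-\tfrac\mu L\big)\|r\|.\tag{13}$$

The last bound holds because $\mathcal H_y(r)$ is an average of Hessians applied to $r$.

**Exact setting.** We have $\beta^{s/2}=s\mu/(8L)$ and $\varrho^{s/2}\le1-s\mu/(4L)$. Hence

$$\sum_\alpha w(\alpha)^{s/2}=\sum_{k\ge0}\frac{\varrho^{ks/2}}{(1-\beta^{s/2})^{k+1}}=\frac1{1-\beta^{s/2}-\varrho^{s/2}}\le\frac{8L}{s\mu}.$$

This gives $|\mathcal T|\le Cs^{-1}\nu^{-s}$. Since $\beta^{1/2}\le\mu/(8L)$, the same computation gives $\sum_\alpha w(\alpha)^{1/2}\le8L/\mu$. So $|\mathcal T|\le C/\nu$ and $\sum_\alpha w(\alpha)^2\le C$, uniformly in $s$.

By (4), (13) and induction, $\|r_\alpha\|\le2Lw(\alpha)$ for $\alpha\in\mathcal T$. Put $v_\emptyset=\nabla_yF$ and $v_\alpha=r_\alpha-\mathcal H_y(r_\alpha)/L$.

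The set $\mathcal T\cup\{\emptyset\}$ is closed under taking prefixes. The children in $\mathcal T$ of a word $\alpha$ in this set are the words $\alpha j$ with $j<j_\alpha$, where $j_\alpha$ is the least $j$ such that $w(\alpha j)<\nu^2$. By (4),

$$\Big\|v_\alpha-\sum_{j<j_\alpha}r_{\alpha j}\Big\|\le C\nu^2.$$

Sum this over $\alpha\in\mathcal T\cup\{\emptyset\}$. With $\bar r=\sum_{\alpha\in\mathcal T}r_\alpha$ and (13), we get

$$\bar r=\nabla_yF+A\bar r+O(\nu).$$

Thus $\bar r/L=H^{-1}\nabla_yF+O(\nu)$. Applying (13) to (5) gives $\hat h=\bar\nabla(x,y)+O(\nu)$.

**Noisy setting.** Given $r$, the means of $\mathcal H_x(r)$ and $\mathcal H_y(r)$ satisfy (13) and have norm at most $L\|r\|$. Their variances are at most $C(1+\nu^2\|r\|^2)$. Using separate queries for each block changes neither fact, since variances add over blocks.

As $\mathcal Q$ is unbiased,

$$\mathbb E\|r_{k+1}\|^2\le(1+\beta^2)\Big[\big((1-\mu/L)^2+C\nu^2\big)\mathbb E\|r_k\|^2+C\Big].$$

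So $\mathbb E\|r_k\|^2\le C$ for all $k$. Then (13) gives $\mathbb Er_{k+1}=A\,\mathbb Er_k+O(\nu)$, and hence $\mathbb Er_k=A^k\nabla_yF+O(\nu)$.

Now $L^{-1}\sum_{k<m}A^k=H^{-1}(I-A^m)$ and $\|A^m\|\le\delta$. So (6) has bias $O(\delta+m\nu)=O(\delta)$ and second moment $O(m^2)$. The mean of $\lceil\nu^{-2}\rceil$ copies has variance $O(m^2\nu^2)=O(\delta^2)$. ∎

### C.2 Proof of Theorem 5.12

**Accuracy.** While $\|x-x_0\|\le R$, the ball $Y$ contains $y^*(x)$. Let $\zeta$ be the gradient error in one lower-level step, so that $\mathbb E\|\zeta\|^2\le C\delta^2$. Since $\beta\le\mu/(2L)$, the step satisfies

$$\|y^+-y^*(x)\|\le\varrho\|y-y^*(x)\|+C\|\zeta\|+\delta.$$

So $\mathbb E\|y-y^*(x)\|^2\le C\delta^2$ after step 1 of the algorithm. By Proposition 5.11, $\mathbb E\|\hat h-\nabla\Phi(x)\|^2\le C\delta^2$.

Write the outer step as $x_{t+1}=x_t-(\nabla\Phi(x_t)+\varepsilon_t)/L_\Phi$. Then $\|\varepsilon_t\|\le\frac12\|\nabla\Phi(x_t)\|+Z_t$, where $Z_t=2\|\hat h-\nabla\Phi(x_t)\|+L_\Phi\delta$. Smoothness gives

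$$\Phi(x_{t+1})\le\Phi(x_t)-\frac{\|\nabla\Phi(x_t)\|^2}{4L_\Phi}+\frac{Z_t^2}{L_\Phi}.$$

Take $T=\lceil40L_\Phi(\Delta+1)\epsilon^{-2}\rceil$. Consider a run of $T$ steps, and set $Z_t=0$ after a halt. For small $c$, we have $\mathbb E\sum_tZ_t^2/L_\Phi\le CT\delta^2\le0.1$. So this sum is at most $1$ with probability at least $0.9$.

On that event, $\Phi(x_t)\le\Phi(x_0)+1$ throughout, and Assumption 5.5 rules out a halt. Moreover, $\sum_t\|\nabla\Phi(x_t)\|^2\le4L_\Phi(\Delta+1)$. At least nine tenths of the iterates are therefore $\epsilon$-stationary. The success probability is at least $0.81-0.01>3/4$.

**Memory.** For $a\ge1$, a volume comparison shows that a ball of radius $a\sqrt k$ contains at most $(Ca)^k$ points of $\mathbb Z^k$. So $(x,y)$ takes $d\log_2(1/\epsilon)+O(d)$ bits. For the same reason, a short vector takes $O(d\log(1/\beta)+\Lambda^2)$ bits, including its exponents.

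At any moment, the algorithm also holds only the following:

- three short vectors: a parent, its partly computed child and the partly computed $\mathcal Q\hat h$;
- two block accumulators, of $O(d+\Lambda)$ bits each;
- counters and the current word, which has length $O(\Lambda)$ and letters of size $O(\Lambda)$.

Substituting the values of $\beta$ gives the stated bounds.

**Rounds.** Computing one child takes $O(\Lambda)$ gradient evaluations, and a word or chain has $O(\Lambda)$ levels. The whole computation is repeated for each of the at most $\Lambda$ blocks of $\hat h$.

An outer step thus takes $O(\Lambda^3|\mathcal T|)$ rounds in the exact setting, and $O(\Lambda^3\nu^{-2}\lceil\upsilon\nu^{-2}\rceil)$ rounds otherwise. These bounds also cover the lower-level steps. Multiplying by $T$ completes the proof. ∎

## D Proof of Theorem 5.13

Let $c$ be a small absolute constant and put $\delta=2\epsilon/c$. Draw $a=(a_x,a_y)$ uniformly from the unit ball of $\mathbb R^d$, and draw an independent uniform sign $\omega$. Write $\xi=x-a_x$ and $\eta=y-a_y$. With $\chi$ as in Appendix B, every client holds

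$$f=\sqrt{1+\|\xi\|^2}+y_1,\qquad g=\tfrac12\|\eta\|^2-\omega c\delta\,\xi_1\eta_1\,\chi\Big(\frac{\|\xi\|^2+\|\eta\|^2}{\delta^2}-1\Big).$$

For $k\le3$, the $k$th derivative of the second term of $g$ is $O(c\delta^{3-k})$, uniformly in $d$. It follows that $\|y^*(x)-a_y\|=O(c\delta^2)$ and $\|\nabla y^*\|=O(c\delta)$. Assumptions 5.3 and 5.5 hold with absolute constants, with the origin as the initial point.

We have $\nabla\Phi=\xi/\sqrt{1+\|\xi\|^2}+\nabla y_1^*$. If $x$ is $\epsilon$-stationary, then $\|\xi\|=O(c\delta)\le\delta/2$. So the cutoff equals $1$ near $(x,y^*(x))$, and $\nabla y_1^*=\omega c\delta\,\mathbf e_1=2\omega\epsilon\,\mathbf e_1$. Hence $\xi_1$ has sign $-\omega$. For a given $a$, the two values of $\omega$ therefore have disjoint sets of solutions.

The two instances agree outside the ball of radius $\sqrt2\delta$ about $a$. Fix the random bits of the algorithm. It then has at most $T2^S$ possible query points, and this set does not depend on the instance. The probability that one of these points lies in the ball is at most $T2^S(\sqrt2\delta)^d$.

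If none does, the output does not depend on $\omega$, so it is correct for at most one sign. Thus

$$\tfrac34\le\tfrac12+T2^S(\sqrt2\delta)^d.$$

Taking logarithms proves the theorem. ∎
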